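# Ordered Subsets With Momentum: A Voxelwise Convergence Rate and Matching High-Dimensional Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ordered subsets (OS) methods with momentum reduce the cost of statistical X-ray computed tomography (CT) reconstruction. After $k$ updates with $M$ randomly selected subsets, the existing bound for relaxed OS-momentum has a curvature term of order $1/k^2$ and a noise term of order $1/\sqrt{k}$. Variance reduction replaces the noise term with one of order $M/k^2$. This paper shows that one algorithm attains the smaller of the two separately at every voxel, with no prior estimate of the noise. The result holds for smooth convex subset costs on a known box, after $O(\log\log M)$ passes through the data. On some problems it improves both earlier bounds by a factor of order $M$. Over general smooth convex subset costs, no randomized first-order method improves it by more than a constant factor when the bound is spread over sufficiently many voxels. We also prove that the initial $\log\log M$ passes are unavoidable in high dimension. This closes the remaining gap between the upper and lower complexity bounds for smooth convex finite sums.**

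***Index Terms*—Computed tomography (CT), lower bounds, momentum, ordered subsets, relaxation, separable quadratic surrogates, stochastic gradient, variance reduction.**

## I. Introduction

Statistical CT reconstruction minimizes a cost function that is a sum over projection views, and most of its run time goes to forward and back projection. OS methods [2], [3] save time by using one of $M$ groups of views per update. Kim, Ramani, and Fessler [1] combined OS with separable quadratic surrogates (SQS) and Nesterov's momentum [4]. Building on accelerated stochastic gradient methods [5], [6], they showed that random subsets and a growing diagonal relaxation give expected error of order

$$\sum_j \frac{d_jp_j^2}{k^2}+\sum_j\frac{\sigma_jp_j}{\sqrt k}\tag{1}$$

after $k$ updates. Here $d_j$ is the SQS curvature at voxel $j$, $\sigma_j$ bounds the subset gradient noise, and $p_j$ bounds the initial error. The relaxation must be tuned to $\sigma_j/p_j$.

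Later work removed the $1/\sqrt k$ term by combining variance reduction [7] with momentum [8]–[11]. Let $\bar d_j$ denote the curvature of one rescaled subset. If we use a diagonal norm, separate the two curvatures as in [12], and ignore start-up costs, the guarantees of these methods are at best of order

$$\sum_j \frac{d_jp_j^2}{k^2}+\sum_j\frac{M\bar d_jp_j^2}{k^2}.\tag{2}$$

Versions with adaptive step sizes [13], [14] and with additional gradient noise [15] are also known.

The start-up cost has remained unresolved. For $\lambda$-smooth convex terms and initial distance $\rho$, the best known methods [10], [11] reach error $\epsilon$ with $O(M\log\log M+\sqrt{M\lambda\rho^2/\epsilon})$ gradient evaluations. The lower bound of Woodworth and Srebro [16] is $\Omega(M+\sqrt{M\lambda\rho^2/\epsilon})$. Recent work still records this gap [17, Sec. 2.1].

This paper proves three results for smooth convex subset costs on a known box.

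1. After $O(\log\log M)$ passes, an OS-momentum algorithm that knows neither $\sigma_j$ nor $\bar d_j$ has expected error $O(\mathcal E(k))$, where
$$\mathcal E(k)\triangleq\sum_j\varepsilon_j(k),\qquad \varepsilon_j(k)\triangleq\frac{d_jp_j^2}{k^2}+\min\left\{\frac{\sigma_jp_j}{\sqrt k},\frac{M\bar d_jp_j^2}{k^2}\right\}.\tag{3}$$
The minimum is inside the sum. Thus (3) never exceeds (1) or (2), and it can be much smaller than both.
2. Every randomized first-order method has worst-case error $\Omega(\mathcal E(k))$, provided that $k\ge M$, $\bar d_j\le Md_j$, and no voxel carries too large a share of (3).
3. In high dimension, the $M\log\log M$ start-up cost is necessary. For uniform voxel parameters we find its leading constant, and also the exact power of $M$ attainable within any fixed noninteger number of passes.

The algorithm is built from known devices: the control variate of [7], the pull toward a reference image of [8], the weight recursion of [10], and coordinatewise adaptive steps [18] in optimistic form [19], [20]. The closest algorithms are [13] and [14]. The new upper-bound content is the voxelwise rate (3). The second result adapts the chain constructions of [16], [21], [22]. The construction behind the third is, to our knowledge, new, although doubly exponential rates also occur in batched stochastic optimization [23].

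Section II states the problem, and Section III recalls the existing bound. Section IV presents the algorithm and its rate. Section V gives the lower bounds, Section VI compares the rates, and Section VII concludes.

## II. Problem

For $M\ge2$, we consider

$$\hat x\in\arg\min_{x\in\mathcal B}\Psi(x),\qquad \Psi=\sum_{m=0}^{M-1}\Psi_m,\qquad \Psi_m=L_m+\frac1M R,\tag{4}$$

where $L_m$ and $R$ are convex and differentiable on $\mathbb R^N$. The set $\mathcal B$ is a box with side lengths $p_j>0$ that contains the initial image $x^{(0)}$. In penalized weighted least squares (PWLS), $L_m(x)=\frac12\|y_m-A_mx\|_{W_m}^2$, the function $R$ is a roughness penalty, and $\mathcal B$ is a box of nonnegative images known to contain the solution [1], [24]. We write

$$\Delta(x)\triangleq\Psi(x)-\Psi(\hat x),\qquad V_f(x,z)\triangleq f(x)-f(z)-\nabla f(z)^\top(x-z).$$

A diagonal matrix $D\succ0$ *majorizes* $f$ if $V_f(x,z)\le\frac12\|x-z\|_D^2$ for all $x,z\in\mathbb R^N$. Let $S$ be uniform on $\{0,\dots,M-1\}$. We assume the following.

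- **(A1)** $D=\operatorname{diag}\{d_j\}$ majorizes $\Psi$.
- **(A2)** $\mathbb E[(M\nabla_j\Psi_S(x)-\nabla_j\Psi(x))^2]\le\sigma_j^2$ for all $j$ and all $x\in\mathcal B$, with $\sigma_j>0$.
- **(A3)** $\bar D=\operatorname{diag}\{\bar d_j\}$ majorizes every $ML_m$.

The first two are the SQS and variance conditions of [1]. The third adds no restriction, because $V_{ML_m}\le MV_\Psi$ shows that $\bar D=MD$ is always valid. For PWLS one can instead use $M$ times the entrywise maximum of the SQS matrices of the $L_m$. This choice excludes the curvature of the regularizer.

We call $(d_j,\bar d_j,\sigma_j,p_j)_{j=1}^N$ the *profile*. One *evaluation* returns $\Psi_m(x)$ and $\nabla\Psi_m(x)$ for a chosen $m$ and $x\in\mathbb R^N$. A *pass* is $M$ evaluations.

## III. OS-SQS Algorithms With Relaxed Momentum

The relaxed method of [1, Table V] makes one evaluation per update and uses the denominator $D+(k+2)^c\Gamma$. With projection onto $\mathcal B$, $c=1.5$, and $\Gamma=\operatorname{diag}\{\sigma_j/p_j\}$, its guarantee reads as follows.

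*Lemma 1 ([1, Lemma 2 and Corollary 2]):* Under (A1) and (A2), the image $x$ obtained after $k\ge1$ updates satisfies

$$\mathbb E\Delta(x)\le C\left(\frac{\|x^{(0)}-\hat x\|_D^2}{k^2}+\sum_j\frac{\sigma_jp_j}{\sqrt k}\right)\tag{5}$$

for an absolute constant $C$.

The optimized relaxation in [1] uses the unknown errors $|x_j^{(0)}-\hat x_j|$ in place of $p_j$. If these were available, one could shrink $\mathcal B$ until each $p_j$ is at most twice the corresponding error. The two formulations therefore agree up to constants.

## IV. OS-SQS Methods With Voxelwise Relaxed Momentum

### A. Gradient Estimate

Given a reference image $\tilde x\in\mathcal B$, we use the unbiased estimate [7]

$$G_S(z;\tilde x)\triangleq M\nabla\Psi_S(z)-M\nabla\Psi_S(\tilde x)+\nabla\Psi(\tilde x).$$

Let $g$ and $g'$ be two independent copies at $z\in\mathcal B$. Their difference is observable, and it obeys both

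$$\mathbb E(g_j-g_j')^2\le8\sigma_j^2\qquad\text{and}\qquad \mathbb E\|g-g'\|_{\bar D^{-1}}^2\le4V_\Psi(\tilde x,z).\tag{6}$$

The first bound holds because $g_j$ has standard deviation at most $2\sigma_j$.

For the second, note that $R$ cancels in $g-g'$. A convex $f$ majorized by $\bar D$ satisfies $\|\nabla f(x)-\nabla f(z)\|_{\bar D^{-1}}^2\le2V_f(x,z)$ [25, Th. 2.1.5]. Hence

$$\mathbb E\|g-g'\|_{\bar D^{-1}}^2\le2\,\mathbb E\|M\nabla L_S(z)-M\nabla L_S(\tilde x)\|_{\bar D^{-1}}^2\le4\sum_mV_{L_m}(\tilde x,z)\le4V_\Psi(\tilde x,z).$$

### B. Proposed Algorithm

Table I lists the method, where $\mathcal P_{\mathcal B}$ clips each voxel to its interval. Each outer iteration costs $M+4K$ evaluations, and only a fixed number of images is stored.

**TABLE I. Proposed OS-SQS Method With Voxelwise Relaxed Momentum**

| Line | Operation |
|---|---|
| 1 | Given $\tilde x^{(0)}\in\mathcal B$, $T_0>0$, and an integer $K\ge1$, set $v=\tilde x^{(0)}$ and $r=0$. |
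| 2 | **for** $n=0,1,\dots$ |
| 3 | $\quad$ Set $x=\tilde x=\tilde x^{(n)}$ and compute $\nabla\Psi(\tilde x)$. |
| 4 | $\quad\alpha=T_n/2,\quad\omega=T_n/(2K),\quad t=\sqrt{T_n/2}$ |
| 5 | $\quad$ **repeat** $K$ times |
| 6 | $\qquad\alpha^+=\alpha+\omega+t,\quad z=(\alpha x+\omega\tilde x+tv)/\alpha^+$ |
| 7 | $\qquad g=G_S(z;\tilde x),\quad g'=G_{S'}(z;\tilde x)$, with fresh independent $S,S'$ |
| 8 | $\qquad\Gamma=D+\operatorname{diag}\{r_j/p_j\}$ |
| 9 | $\qquad u=\mathcal P_{\mathcal B}[v-t\Gamma^{-1}g'],\quad v^+=\mathcal P_{\mathcal B}[v-t\Gamma^{-1}g]$ |
| 10 | $\qquad x^+=(\alpha x+\omega\tilde x+tu)/\alpha^+$ |
| 11 | $\qquad r_j^+=\sqrt{r_j^2+t^2(g_j-g_j')^2}$ for all $j$ |
| 12 | $\qquad(x,v,r,\alpha)\leftarrow(x^+,v^+,r^+,\alpha^+)$ |
| 13 | $\quad\tilde x^{(n+1)}=x,\quad T_{n+1}=T_n+Kt$ |

Line 4 divides the accumulated weight $T_n$ into two halves. One half stays on the running image, which keeps the curvature term at order $1/k^2$. The other half is released from the reference image in $K$ portions, which offset the second bound in (6). Because line 11 measures the noise at each voxel, the analysis can use either bound in (6) there.

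*Lemma 2:* Under (A1)–(A3), Table I satisfies, for all $n\ge1$,

$$T_n\,\mathbb E\Delta(\tilde x^{(n)})\le E_0+\sum_j\min\left\{5\sigma_jp_j\sqrt{nKT_n},\ \tfrac{25}{4}K\bar d_jp_j^2\right\},\tag{7}$$

where $E_0\triangleq T_0\Delta(\tilde x^{(0)})+\frac12\|\tilde x^{(0)}-\hat x\|_D^2$.

*Proof:* See Appendix A. ∎

### C. The Choice of $T_0$ and $K$

Define $\tau_n\triangleq2T_n/K^2$ and $n_0\triangleq1+\lceil\log_2\log_2M\rceil$.

*Lemma 3:* We have $\tau_n\ge\tau_0^{2^{-n}}$ for all $n$. If $T_0=1$ and $K\le M$, then $T_n\ge K^2(n-n_0)^2/18$ for $n\ge n_0$.

*Proof:* Line 13 gives $\tau_{n+1}=\tau_n+\sqrt{\tau_n}\ge\sqrt{\tau_n}$, which proves the first claim. For the second, $\tau_0\ge M^{-2}$ gives $\tau_{n_0}\ge1/2$. Once $\tau_n\ge1/2$,

$$\sqrt{\tau_{n+1}}-\sqrt{\tau_n}=\frac{1}{1+\sqrt{1+\tau_n^{-1/2}}}\ge\frac13.$$

Summing this inequality completes the proof. ∎

Our default start is $T_0=1$ with one ordinary SQS step, $\tilde x^{(0)}=\mathcal P_{\mathcal B}[x^{(0)}-D^{-1}\nabla\Psi(x^{(0)})]$. Convexity, (A1), and the projection inequality (14) below then give

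$$E_0\le\tfrac12\|x^{(0)}-\hat x\|_D^2.\tag{8}$$

*Theorem 1:* Assume (A1)–(A3), and run Table I with the default start and $K=M$. For every $n\ge2n_0$, with $k=nM$,

$$\mathbb E\Delta(\tilde x^{(n)})\le\frac{36\|x^{(0)}-\hat x\|_D^2}{k^2}+\sum_j\min\left\{\frac{43\,\sigma_jp_j}{\sqrt k},\ \frac{450\,M\bar d_jp_j^2}{k^2}\right\}.\tag{9}$$

At most $6k$ evaluations are used. The algorithm does not need $\sigma$, $\bar D$, or $n$ as input.

*Proof:* Lemma 3 gives $T_n\ge k^2/72$. Divide (7) by $T_n$ and use (8). The number of evaluations is $M+5nM$. ∎

## V. Lower Bounds

Fix a profile. Let $\epsilon^*(k)$ be the smallest worst-case expected error, over all costs (4) satisfying (A1)–(A3), of a randomized method that makes at most $k$ evaluations. The method may know the profile and may query anywhere in $\mathbb R^N$. We impose no span or memory restriction.

### A. General Profiles

*Theorem 2:* There are absolute constants $c,C>0$ with the following property. If $k\ge M$, $\bar D\preceq MD$, and

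$$\max_j\varepsilon_j(k)\le\frac{\mathcal E(k)}{Ck^3\ln k},\tag{10}$$

then $\epsilon^*(k)\ge c\,\mathcal E(k)$.

*Proof:* See Appendix B. ∎

Condition (10) takes the place of the usual requirement that the dimension be large relative to $k$.

*Corollary 1:* Under the conditions of Theorem 2, if also $k\ge12n_0M$, then $\epsilon^*(k)=\Theta(\mathcal E(k))$ with absolute constants.

*Proof:* Apply Theorem 1 with $n=\lfloor k/(6M)\rfloor$. Then $nM\ge k/12$, so $\mathcal E(nM)\le144\,\mathcal E(k)$. ∎

### B. The First Passes

Call a profile *uniform* if $d_jp_j^2$ does not depend on $j$, $\bar D=D$, and $\sigma_j=d_jp_j$. Write $B\triangleq\sum_jd_jp_j^2$.

*Theorem 3:* Consider a uniform profile, an integer $J\ge1$, and $\eta\in(0,1/2]$. Suppose that $M^{2^{-J}}\ge8/\eta$ and $N\ge128JM\ln(2JM)$. For every randomized method making fewer than $(1-\eta)JM$ evaluations, there is a cost satisfying (A1)–(A3) on which its output $x$ obeys

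$$\Delta(x)\ge\frac{\eta^2}{768J}\,\frac BM\,M^{2^{-J}}\tag{11}$$

with probability at least $1/2$. For this cost, every $M\Psi_m$ is majorized by $D$, and $\hat x$ minimizes $\Psi$ over all of $\mathbb R^N$.

*Proof:* See Appendix C. ∎

The hard cost has $J$ levels, and each subset holds one hidden piece of every level. A level becomes visible only after most pieces of the preceding level have been found, so each level costs nearly a full pass.

## VI. Results

This section compares the guarantees analytically. We report no reconstruction experiments.

### A. Nonuniform Profiles

Let $\bar D=D$, and divide the voxels into two groups:

- A stiff, nearly balanced group has $\sum d_jp_j^2=1$ and $\sum\sigma_jp_j=k^{-3/2}$.
- A soft, noisy group has $\sum d_jp_j^2=\sum\sigma_jp_j=1/M$.

Then $\mathcal E(k)\le4/k^2$, whereas (1) and (2) are both at least $M/k^2$ for $k\ge M^{4/3}$. Theorem 1 therefore gains a factor of order $M$ over both. This gain occurs at finite $k$. For a fixed profile, (3) eventually equals (2).

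Full-gradient momentum has error $O(M^2B/k^2)$ after $k$ evaluations, and [1] argued heuristically that OS should improve this by $M^2$ in early iterations. In the range of Corollary 1, that acceleration can be guaranteed from (A1)–(A3) exactly when

$$\sum_j\min\{k^{3/2}\sigma_jp_j,\ M\bar d_jp_j^2\}=O(B).$$

### B. Uniform Profiles

*Corollary 2:* Consider uniform profiles with $N\ge M\ln^2M$, and let $M\to\infty$.

(a) For every fixed noninteger $\beta>0$,

$$\epsilon^*(\lfloor\beta M\rfloor)=\Theta\left(B\,M^{-1+2^{-\lceil\beta\rceil}}\right),\tag{12}$$

with constants depending only on $\beta$.

(b) The least number of evaluations that guarantees expected error at most $B/M$ is $(1+o(1))M\log_2\log_2M$.

*Proof:* (a) Put $J=\lceil\beta\rceil$. The lower bound is Theorem 3 with $\eta=(J-\beta)/(2J)$.

For the upper bound, let $K=\lfloor(\beta-J+1)M/(4J)\rfloor$. By Lemma 1, $K$ evaluations give expected error $O(B/\sqrt K)$, which settles $J=1$. Otherwise, start Table I from that image with $T_0=K^{3/2}$ and run $J-1$ outer iterations. Then $\mathbb E E_0=O(KB)$, and Lemma 3 gives $T_{J-1}\ge\frac12K^{2-2^{-J}}$. Lemma 2 yields the upper bound in (12). The cost is $K+(J-1)(M+4K)\le\beta M$.

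(b) Fix $\eta\in(0,1/2]$ and take $J=\lfloor(1-\eta)\log_2\log_2M\rfloor$. Then $M^{2^{-J}}\ge2^{(\log_2M)^\eta}$. For large $M$, Theorem 3 applies and the right side of (11) exceeds $2B/M$. At least $(1-\eta)JM$ evaluations are therefore needed.

Conversely, use the default start and $K=\lceil\eta M\rceil$. Lemmas 2 and 3 bound the expected error by $126B/(K(n-n_0)^2)$. This is at most $B/M$ for $n=n_0+\lceil12/\sqrt\eta\rceil$, at a cost of $(1+4\eta+o(1))M\log_2\log_2M$. Let $\eta\to0$. ∎

The optimal error thus forms a staircase. It has order $BM^{-1/2}$ within the first pass, $BM^{-3/4}$ within the second, $BM^{-7/8}$ within the third, and so on.

Taking $D=\lambda I$ and starting at the center of $\mathcal B$ gives the standard unconstrained finite-sum problem with $\lambda\rho^2=B/4$. Hence $\Omega(M\log\log M)$ evaluations are necessary for every accuracy $\epsilon\le\lambda\rho^2/M$. Together with [16], this shows that the complexity in [10], [11] is optimal in high dimension throughout that range of accuracies.

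## VII. Conclusion and Discussion

We replaced the noise term in the OS-momentum bound of [1] by a voxelwise minimum and removed the need to tune the relaxation to the noise. The resulting rate is optimal under the conditions of Corollary 1. Its $\log\log M$ start-up cost cannot be removed in general.

The constants in (9) are larger than those in [1] and have not been optimized. The lower bounds concern general convex subset costs, so they leave room for gains from quadratic data terms or scanner geometry. Our analysis also uses random subsets. It does not settle the behavior of the bit-reversal order studied in [1], or the exact rate for nonuniform profiles during the start-up passes.

## Appendix A: Proof of Lemma 2

All images in Table I lie in $\mathcal B$. Consider one subiteration, and let $\ell$ be the linearization of $\Psi$ at $z$. We have $x^+-z=t(u-v)/\alpha^+$, $\alpha^+\ge t^2$, and $\Gamma\succeq D$. Thus (A1) gives

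$$\alpha^+\Psi(x^+)\le\alpha\ell(x)+\omega\ell(\tilde x)+t\ell(u)+\tfrac12\|u-v\|_\Gamma^2.$$

Using $\ell\le\Psi$ at $x$ and $\hat x$, we obtain

$$\alpha^+\Delta(x^+)\le\alpha\Delta(x)+\omega\Delta(\tilde x)-\omega V_\Psi(\tilde x,z)+t\nabla\Psi(z)^\top(u-\hat x)+\tfrac12\|u-v\|_\Gamma^2.\tag{13}$$

Clipping is the projection onto $\mathcal B$ in every diagonal norm. Therefore, for $y=\mathcal P_{\mathcal B}[v-t\Gamma^{-1}h]$ and $y'\in\mathcal B$,

$$th^\top(y-y')\le\tfrac12\left(\|v-y'\|_\Gamma^2-\|y-y'\|_\Gamma^2-\|y-v\|_\Gamma^2\right).\tag{14}$$

Apply (14) with $(h,y,y')=(g',u,v^+)$ and with $(g,v^+,\hat x)$. Setting $\delta=t(g-g')$ and adding gives

$$\begin{aligned}tg^\top(u-\hat x)+\tfrac12\|u-v\|_\Gamma^2\le{}&\tfrac12\|v-\hat x\|_\Gamma^2-\tfrac12\|v^+-\hat x\|_\Gamma^2\\&+\left[\delta^\top(u-v^+)-\tfrac12\|u-v^+\|_\Gamma^2\right].\end{aligned}\tag{15}$$

We have $|u_j-v_j^+|\le p_j$ and $\Gamma_{jj}\ge r_j/p_j$. If $\delta_j\ne0$, the $j$th term in the bracket is therefore at most

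$$p_j\min\left\{|\delta_j|,\frac{\delta_j^2}{2r_j}\right\}\le\frac{2p_j\delta_j^2}{2r_j+|\delta_j|}\le2p_j(r_j^+-r_j).$$

The final bound also holds if $\delta_j=0$. Moreover, the next denominator $\Gamma^+$ satisfies

$$\|v^+-\hat x\|_{\Gamma^+}^2\le\|v^+-\hat x\|_\Gamma^2+\sum_jp_j(r_j^+-r_j).$$

Given the past, $u$ depends on $S'$ but not on $S$. We may thus replace $\nabla\Psi(z)$ by $g$ in the expectation of (13).

Now combine (13) with (15) and sum over subiterations. In outer iteration $i$, the weight $\alpha$ starts at $T_i/2$ and ends at $T_{i+1}$, while $K\omega=T_i/2$. The sum telescopes to

$$T_n\mathbb E\Delta(\tilde x^{(n)})\le E_0+\frac52\sum_jp_j\mathbb Er_j-\mathcal V.\tag{16}$$

Here $r$ has its final value, and $\mathcal V\ge0$ is the sum of $\mathbb E[\omega V_\Psi(\tilde x,z)]$ over all subiterations.

Since $t^2=K\omega\le T_n/2$, the two bounds in (6) give

$$\mathbb Er_j^2\le4\sigma_j^2nKT_n,\qquad\sum_j\frac{\mathbb Er_j^2}{4K\bar d_j}\le\mathcal V.\tag{17}$$

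By Jensen's and Young's inequalities, each voxel satisfies both

$$\tfrac52p_j\mathbb Er_j\le5\sigma_jp_j\sqrt{nKT_n}\qquad\text{and}\qquad\tfrac52p_j\mathbb Er_j\le\tfrac{25}4K\bar d_jp_j^2+\frac{\mathbb Er_j^2}{4K\bar d_j}.$$

At each voxel, use the inequality corresponding to the smaller entry in (7). By (17), the term $-\mathcal V$ in (16) absorbs all the remainders. ∎

## Appendix B: Proof of Theorem 2

Both lower bounds use the following argument. We define the cost using independent uniform random signs and fix the method's random seed. We then run the method against a simulated oracle whose answers depend only on the signs exposed so far. Given the history, the hidden signs remain independent and uniform.

If all simulated answers are correct on an event $\mathcal G$, then by induction the true and simulated runs coincide on $\mathcal G$. Suppose that $\mathcal G$ forces a large error and has probability at least $1/2$ for every seed. Averaging then gives fixed signs for which the method has that error with probability at least $1/2$.

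We rescale $\mathcal B$ to $[-1,1]^N$, with coordinates $y$, and let $\Pi$ denote clipping to this cube.

### A. One Chain

Fix a set $I$ of voxels, an integer $r\ge1$, curvatures $b_j>0$, and slopes $0<\gamma_j\le b_j/(16r^{3/2})$. Put $G=\sum_{j\in I}\gamma_j$ and $\delta=G/(4r^{3/2})$. For random sign vectors $s^{(1)},\dots,s^{(r)}$ and $1\le t\le r$, define

$$a_i(y)=\sum_{j\in I}\gamma_js_j^{(i)}y_j,\qquad h_t(y)=\max_{i\le t}\{a_i(y)-i\delta\},$$

$$f_t(y)=\min_{u\in[-1,1]^I}\Big\{h_t(u)+\frac12\sum_{j\in I}b_j(y_j-u_j)^2\Big\}.$$

The *chain* is $f=f_r$. As a Moreau envelope, $f_t$ is convex and is majorized by $\operatorname{diag}\{b_j\}$. Its gradient has entries $b_j(y_j-u_j)$, where $u$ is the minimizer above. Also $f(\Pi y)\le f(y)$, so $f$ attains its minimum in the cube.

Optimality gives $u_j=\Pi(y_j-\theta_j/b_j)$ for some $\theta\in\partial h_t(u)$, and $|\theta_j|\le\gamma_j$. Consequently $|u_j-\Pi y_j|\le\gamma_j/b_j$. This implies $|\nabla_jf|\le\gamma_j$ on the cube. For every $y$ and $i$, it also gives

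$$|a_i(u)-a_i(\Pi y)|\le\sum_j\gamma_j^2/b_j\le\delta/4.\tag{18}$$

The simulation answers the $t$th query to this chain using $f_{\min(t,r)}$. We count the output as one further query. Let $y_j^\circ=-\operatorname{sign}(\sum_is_j^{(i)})$. Consider the event that both of the following hold:

- For $1\le t\le i\le r$, the $t$th query $y$, if made, has $|a_i(\Pi y)|\le\delta/4$.
- For all $i\le r$, $a_i(y^\circ)\le-G/\sqrt{3r}+\delta/4$.

A sum $Z$ of $r$ signs has $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{r/3}$. By symmetry, $\mathbb Ea_i(y^\circ)\le-G/\sqrt{3r}$. Hoeffding's inequality and a union bound therefore show that the event fails with probability at most

$$4r^2\exp\left(-\frac{G}{512r^3\max_j\gamma_j}\right).\tag{19}$$

On the event, let $u$ be the minimizer defining $f_t$ at the $t$th query, with $t<r$. For $i>t$, (18) gives

$$a_i(u)-i\delta\le\delta/2-(t+1)\delta\le a_t(u)-t\delta.$$

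Thus $h_r(u)=h_t(u)$. Since $h_r\ge h_t$, the same $u$ is the minimizer defining $f_r$, so the simulated value and gradient are correct.

If the chain receives fewer than $r$ actual queries, the output satisfies $f(y)\ge-\delta/2-r\delta$, again by (18). On the other hand, $\min f\le h_r(y^\circ)\le-G/\sqrt{3r}-3\delta/4$. Hence

$$f(y)-\min f\ge G/(4\sqrt r).\tag{20}$$

### B. Assigning Chains to Subsets

*Case 1: $\sum_jd_jp_j^2/k^2\ge\mathcal E(k)/2$.* Set $L_m=0$. Let $R$ be one chain on all voxels, with $r=k+1$, $b_j=d_jp_j^2/4$, and $\gamma_j=b_j/(16r^{3/2})$. Conditions (A1)–(A3) hold. For large enough $C$, (10) makes (19) at most $1/2$. By (20), the error is at least $\sum_jd_jp_j^2/(256r^2)=\Omega(\mathcal E(k))$.

*Case 2: the minima in (3) sum to at least $\mathcal E(k)/2$.* Set $R=0$, $r=\lfloor2k/M\rfloor+1$, $b_j=\bar d_jp_j^2/4$, and

$$\gamma_j=\min\left\{\frac{\sqrt M\sigma_jp_j}{2},\ \frac{b_j}{16r^{3/2}}\right\},\qquad G_{\rm tot}=\sum_j\gamma_j.$$

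Since $2k\le Mr\le3k$, the number $\gamma_j/(M\sqrt r)$ lies between $1/576$ and $1$ times the minimum in (3). Thus (10) gives

$$G_{\rm tot}/\max_j\gamma_j\ge Ck^3\ln k/1152.$$

Assign the voxels one at a time to whichever of $M$ groups has the smallest current sum of slopes. The final sums differ by at most $\max_j\gamma_j$, so for large $C$ each is at least $G_{\rm tot}/(2M)$. Let $ML_m$ be an independent chain on group $m$.

Condition (A3) holds by construction. Because the groups are disjoint, $\bar D/M\preceq D$ majorizes $\Psi$. Only one subset contributes at each voxel, so in the original coordinates the variance is at most $(2\gamma_j/p_j)^2/M\le\sigma_j^2$.

For large $C$, the sum of (19) over the $M$ chains is at most $1/2$. At least $M/2$ chains receive fewer than $r$ queries. By (20), the error is at least $G_{\rm tot}/(16M\sqrt r)=\Omega(\mathcal E(k))$. ∎

## Appendix C: Proof of Theorem 3

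By rescaling the coordinates and the cost, we may take $\mathcal B=[-1,1]^N$, $D=\bar D=3I$, and $\sigma_j=6$. Then $B=12N$.

### A. Construction

Let $\ell=\lfloor N/(JM)\rfloor\ge N/(2JM)$. Choose disjoint blocks $I_{i,m}$ of $\ell$ voxels, for $1\le i\le J$ and $0\le m<M$. Their union over $m$ is *level* $i$. The cost will not depend on any leftover voxels.

Draw a random sign vector $s$ and define

$$\phi_{i,m}(x)=\frac1\ell\sum_{j\in I_{i,m}}s_jx_j,\qquad e_i(x)=1-\frac1M\sum_m\phi_{i,m}(x),\qquad e_0=0.$$

Set $\Lambda=4/\eta$ and $\mu_i=M^{2^{-i}}/(2\Lambda)$. The hypotheses give

$$1\le\mu_i\le\frac{\sqrt M}{2\Lambda}\quad(1\le i\le J),\qquad\Lambda\mu_{i+1}^2=\frac{\mu_i}2.\tag{21}$$

Let $\mathcal Q_{i,m}$ be the set on which $|x_j|\le1+\mu_i$ for $j\in I_{i,m}$ and, if $i>1$, $|x_j|\le1$ on level $i-1$. This set does not depend on $s$. Define

$$\mathcal C_{i,m}=\left\{x\in\mathcal Q_{i,m}:\ \phi_{i,m}(x)\ge1+\mu_i\big(1-\Lambda e_{i-1}(x)\big)\right\},\tag{22}$$

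$$F_{i,m}(x)=\tfrac12\operatorname{dist}(x,\mathcal C_{i,m})^2,\qquad ML_m=\sum_{i=1}^JF_{i,m}.$$

Each $F_{i,m}$ is convex and 1-smooth, and its gradient is $x$ minus the projection of $x$ onto $\mathcal C_{i,m}$. It depends only on $I_{i,m}$ and level $i-1$.

We next choose $R$ so that $s$ is a minimizer. Put $\nu_1=\mu_1$, $\nu_{J+1}=0$, and

$$\nu_i=\frac{\mu_i}{1+\mu_i^2\Lambda^2/M}\quad(2\le i\le J).$$

By (21), $\mu_i/2\le\nu_i\le\mu_i$ for $i\le J$. The projection of $s$ onto the half-space in (22) has entries $(1+\nu_i)s_j$ on $I_{i,m}$ and $(1-\Lambda\mu_i\nu_i/M)s_j$ on level $i-1$. This point lies in $\mathcal Q_{i,m}$, so it is also the projection onto $\mathcal C_{i,m}$. Therefore, for $j$ in level $i$,

$$\sum_m\nabla_jL_m(s)=-\kappa_is_j,\qquad\kappa_i\triangleq\frac{\nu_i-\Lambda\mu_{i+1}\nu_{i+1}}M.$$

By (21), $0\le\kappa_i\le\eta/2$. Set

$$R(x)=\frac12\sum_{i=1}^J\ \sum_{j\in\text{level }i}\big(|x_j|-1+\kappa_i\big)_+^2.$$

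This function is convex, 1-smooth, and independent of $s$. Its gradient at $s$ has entries $\kappa_is_j$. Hence $\nabla\Psi(s)=0$, and $s\in\mathcal B$ is a global minimizer.

For fixed $m$, each voxel occurs in at most two of the $F_{i,m}$. Thus $3I$ majorizes $ML_m$, $M\Psi_m$, and $\Psi$.

For $x\in\mathcal B$, the entries of $\nabla F_{i,m}(x)$ have magnitude at most $2$ on level $i-1$ and at most $2+\mu_i$ on $I_{i,m}$. The hypotheses imply $M\ge256$ and $\mu_1\le\sqrt M/16$. The variance at any voxel is therefore at most $4+(4+\mu_1)^2/M<36$. This verifies (A1)–(A3).

### B. The Error in Terms of the Last Level

Convexity of the $L_m$ gives $\Delta(x)=V_\Psi(x,s)\ge V_R(x,s)$. Every voxel contributes a nonnegative amount to $V_R(x,s)$. A voxel in level $J$ contributes at least $\kappa_J(1-s_j\Pi x_j)-\kappa_J^2/2$. Summing over that level yields

$$\Delta(x)\ge\kappa_JM\ell\left(e_J(\Pi x)-\frac{\kappa_J}2\right).\tag{23}$$

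### C. Information Available to the Method

The simulation maintains a current level $a$, initially $1$. On a query to subset $m$, it exposes the signs of $I_{a,m}$. It answers using the true $R$, the true $F_{i,m}$ for $i\le a$, and $\frac12\operatorname{dist}(\cdot,\mathcal Q_{i,m})^2$ in place of $F_{i,m}$ for $i>a$.

If at least $(1-\eta)M$ blocks of level $a$ are then exposed, the simulation exposes the rest of that level and increases $a$ by one. All answers depend only on exposed signs. Each completed level takes at least $(1-\eta)M$ queries, so $a\le J$ throughout the run.

Let $\Pi_i$ clip to $[-1-\mu_i,1+\mu_i]$. Let $\mathcal G$ be the event that

$$\phi_{i,m}(\Pi x)\le\tfrac14\qquad\text{and}\qquad\phi_{i,m}(\Pi_ix)\ge-\tfrac14(1+\mu_i)\tag{24}$$

for every query or output $x$ and every block that is hidden when $x$ is chosen. By Hoeffding's inequality, each inequality fails with conditional probability at most $e^{-\ell/32}$. There are at most $JM$ points and $JM$ blocks, and $\ell\ge64\ln(2JM)$. Hence

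$$\Pr(\mathcal G^c)\le2(JM)^2e^{-\ell/32}\le\tfrac12.$$

Assume $\mathcal G$, and consider any query or output $x$. Every level $i\ge a$ has more than $\eta M$ hidden blocks, and all blocks satisfy $\phi_{i,m}(\Pi x)\le1$. Thus

$$e_i(\Pi x)\ge\tfrac34\eta\qquad(i\ge a).\tag{25}$$

For $i>a$, let $x'$ be the projection of $x$ onto $\mathcal Q_{i,m}$. By (24), (25), and $\mu_i\ge1$,

$$1+\mu_i\big(1-\Lambda e_{i-1}(x')\big)\le1-2\mu_i\le-\tfrac14(1+\mu_i)\le\phi_{i,m}(x').$$

So $x'\in\mathcal C_{i,m}$, and the projections of $x$ onto $\mathcal Q_{i,m}$ and $\mathcal C_{i,m}$ coincide. Every simulated value and gradient is therefore correct.

Finally, apply (23) and (25) to the output. Using $\kappa_J\le\eta/2$ and $\kappa_JM=\nu_J\ge\mu_J/2$, we obtain

$$\Delta(x)\ge\frac{\eta\,\mu_J\ell}{4}=\frac{\eta^2\ell}{32}M^{2^{-J}}\ge\frac{\eta^2}{768J}\frac BM M^{2^{-J}}.$$

This proves (11). ∎
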